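# Sharp Kolmogorov Inequalities for Iterated Laplacians and Minimax Estimation with Distorted Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the iterated Laplacian $\Delta^k f$ is considered, when $\Delta^m f$ is bounded, $1\le k<m$, and $f$ is known up to a uniformly bounded error. On the $d$-dimensional sphere the problem is solved for every error level. One equioscillating spline is extremal for all $k$, and a finite combination of spherical means is an optimal formula. In $\mathbf R^d$ the best constant of the corresponding uniform-norm Kolmogorov inequality is attained by a similar spline, and finite splines give it with geometric accuracy. For $k=1$, $m=2$ the constant equals $2\sqrt{d/(d+2)}$ if and only if $d\ge5$. These results give the exact asymptotic minimax risk, over all estimators, for estimating $\Delta^k f$ at a point from spherical data with a bounded distortion of the density, provided that the distortion dominates the sampling error.

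**AMS subject classifications.** Primary: 41A44, 62G07. Secondary: 26D10, 62H11.

**Key words and phrases.** Landau–Kolmogorov inequality, Laplace operator, minimax constant, optimal kernel, perfect spline, spherical data.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed directions, that is, points of the unit sphere $S_d\subset\mathbf R^{d+1}$, $d\ge2$. Let $\mu$ be the surface measure and $\omega_d=\mu(S_d)$. The kernel estimator of their density is

$$\hat f_n(x)=\frac{c(\kappa)}n\sum_{i=1}^nL(\kappa\arccos(x'X_i)),\tag{1}$$

where $c(\kappa)$ makes the integral equal to one. Klemelä (preprint) studied two estimators of $\Delta^kf(x_0)$: the iterated Laplacian of (1), and a linear combination of kernel estimators. He computed their asymptotic risks, which depend on the kernels, and did not decide which is better.

Behind this comparison lies a more basic question. How accurately can $\Delta^kf$ be recovered from approximate knowledge of $f$, and which kernel achieves this accuracy? This article answers the question when both the error in $f$ and the size of $\Delta^mf$ are measured in the uniform norm $\|\cdot\|$.

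In $\mathbf R^d$ this is the problem of finding the smallest constant $K_d=K_d(k,m)$ in

$$\|\Delta^kf\|\le K_d\,\|f\|^{1-k/m}\|\Delta^mf\|^{k/m}.\tag{2}$$

Its dual is the problem of Stechkin (1967), to approximate $\Delta^k$ by a bounded operator. Kolmogorov (1939) solved the case $d=1$. The analogous problem for derivatives on a half-line was solved by Schoenberg and Cavaretta (1970), and their constants bound $K_d$ from above (Certain and Kurtz, 1977).

For $d\ge2$ the closest earlier work concerns $k=1$, $m=2$. Kounchev (1997) proved that $K_d\le2\sqrt{d/(d+2)}$. Koshelev (2011) gave close two-sided bounds for $d=2,3$, and Koshelev (2016) treated the problem at the center of a ball. I know of no case with $d\ge2$ in which $K_d$ has been determined.

Here the problem is solved for all $d,k,m$, on the sphere and in $\mathbf R^d$. As on the half-line, the general answer is an extremal spline and not a closed formula. A closed formula appears for $m=2$ from dimension five on: Kounchev's bound is sharp exactly when $d\ge5$.

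Exact constants for the mean squared error at a point are mostly known within the class of linear estimators (Sacks and Ylvisaker, 1981; Donoho, 1994). The constant obtained here holds over all estimators. It requires a distortion of the sampling density which dominates the sampling error, and undistorted data are not covered.

Equioscillating perfect splines on an interval go back to Tikhomirov (1969), Schoenberg and Cavaretta (1970), and Karlin (1976). Their construction by the Borsuk–Ulam theorem is a standard device (Pinkus, 1985), and comparison by Rolle's theorem follows Cavaretta (1974). These one-dimensional ideas are adapted below to the radial Laplacian.

Section 2 contains the notation and a lemma on sign changes. Section 3 solves the problem on the sphere, and Section 4 the Euclidean problem. The minimax estimator is constructed in Section 5. In Section 6 it is compared with Laplacians of kernel estimators. The longer proofs are in the Appendix.

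## 2 Preliminaries

Let $1\le k<m$ be integers. We work on $S_d$ with $d\ge2$, or on $\mathbf R^d$ with $d\ge1$. Constants $C,c>0$ depend only on $d$ and $m$ unless otherwise stated. Let $\mathbf W$ be the set of bounded functions $f$ whose distributional $\Delta^mf$ is bounded. The interior $L_p$ estimates for elliptic operators (Agmon, Douglis, and Nirenberg, 1959) and Sobolev's embedding give the following fact.

**(E)** If $|f|\le1$ and $|\Delta^mf|\le1$ on a ball of radius 1, then the derivatives of $f$ of order at most $2m-1$ are bounded and Hölder continuous on the concentric ball of radius $1/2$, with constants depending only on $d$ and $m$. This holds in $\mathbf R^d$, and uniformly on spheres of radius at least 1.

Let $\bar f(x,t)$ be the mean of $f$ over the points at geodesic distance $t$ from $x$. Averaging over the orthogonal transformations about $x$ commutes with $\Delta$, does not increase norms, and preserves $\Delta^kf(x)$. In the extremal problems it is therefore enough to consider the value $\Delta^k\phi(0)$ for radial functions $\phi=\phi(t)$.

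Put $w(t)=\sin^{d-1}t$ on the sphere and $w(t)=t^{d-1}$ in $\mathbf R^d$. For a radial $\phi$ with bounded Laplacian,

$$w(t)\phi'(t)=\int_0^tw\,\Delta\phi .\tag{3}$$

On the sphere both sides vanish at $t=\pi$. Define

$$Vu(t)=\int_0^t\frac1{w(s)}\int_0^sw(r)u(r)\,dr\,ds,\qquad p_j=V^j1,$$

where $t<\pi$ on the sphere. When $\Delta^q\phi$ is bounded, iterating (3) gives

$$\phi=\sum_{j=0}^{q-1}\Delta^j\phi(0)\,p_j+V^q\Delta^q\phi,\qquad|V^q\Delta^q\phi|\le\|\Delta^q\phi\|\,p_q .\tag{4}$$

In $\mathbf R^d$ we have $\Delta^qV^qu=u$ for bounded $u$, and

$$p_j(t)=\frac{t^{2j}}{2^jj!\,\gamma_j(d)},\qquad\gamma_j(d)=d(d+2)\cdots(d+2j-2).$$

**Definition 2.1** *A perfect polyspline is a radial function $P$ such that $\Delta^mP$ takes only the values $\pm1$ and changes sign finitely often on bounded intervals. The points of sign change are the knots. We say that $P$ alternates at $l$ points if it takes the values $\pm\|P\|$ with alternating signs at $l$ successive points.*

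Between knots, $P$ is nonconstant and analytic up to the endpoints. Hence it takes each value only finitely often on a bounded interval.

Let $\sigma=\pm1$. A function $v(t)$ has the *pattern* $(\sigma,l)$ if there are $l$ successive disjoint intervals such that $\sigma(-1)^{i-1}v>0$ on a subset of positive measure of the $i$th one.

**Lemma 2.2** *Put $\iota=0$ on the sphere and $\iota=1$ on a Euclidean ball. Let $\phi$ be radial, with bounded Laplacian and the pattern $(\sigma,l)$.*

(i) *If $l\ge2$, then $\Delta\phi$ has the pattern $(-\sigma,l-\iota)$.*

(ii) *If $l\ge1$ and $\sigma\phi(0)\le0$, then $\Delta\phi$ has the pattern $(\sigma,l+1-\iota)$.*

*Proof.* By the mean value theorem, $w\phi'$ takes the signs $-\sigma,\sigma,\dots$ at $l-1$ successive points. In case (ii) it also takes the sign $\sigma$ at an earlier point. Since $w\phi'$ vanishes at 0, its increments between 0 and these successive points alternate in sign. On the sphere, the increment from the last point to $\pi$ gives one more alternation. Now use (3). □

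## 3 The Problem on the Sphere

For $\varepsilon>0$ define, on $S_d$,

$$\Omega_k(\varepsilon)=\sup\{\|\Delta^kf\|:\ \|f\|\le\varepsilon,\ \|\Delta^mf\|\le1\}.$$

This function is concave and nondecreasing. It is finite because $\Delta^{-1}$ is bounded in the uniform norm on functions with mean zero.

For $N\ge1$, let $\varepsilon_N$ be the infimum of the norms of perfect polysplines with at most $N$ knots. Since $\Delta^mP$ has mean zero, a single knot must lie at $\pi/2$. Thus $\varepsilon_1=\|P_1\|$, where $P_1$ is the solution of $\Delta^mP_1=(-1)^m\operatorname{sign}\cos t$ which is odd about $\pi/2$.

**Definition 3.1** *A Zolotarev polyspline is a perfect polyspline $Z$ on $S_d$ such that, for some $N\ge2$,*

(i) *$Z$ alternates at $N$ points, starting with a positive value,*

(ii) *$Z$ has at most $N$ knots, and if it has exactly $N$, then $\Delta^mZ=(-1)^m$ before the first knot.*

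**Theorem 3.2** *Let $0<\varepsilon\le\varepsilon_1$.*

(i) *There is a Zolotarev polyspline $Z$ with $\|Z\|=\varepsilon$.*

(ii) *Every such $Z$ satisfies $\Omega_k(\varepsilon)=(-1)^k\Delta^kZ(0)$ for all $k=1,\dots,m-1$.*

(iii) *Let $\tau_0<\dots<\tau_J$ be the points where $|Z|=\varepsilon$. There is an operator*

$$\mathcal T_kg(x)=\sum_{i=0}^Jc_{k,i}\,\bar g(x,\tau_i),\qquad\sum_ic_{k,i}=0,\qquad\sum_i|c_{k,i}|\le\frac{\Omega_k(\varepsilon)}\varepsilon,$$

*such that $\|\mathcal T_kg-\Delta^kf\|\le\Omega_k(\varepsilon)$ whenever $g$ is continuous, $\|g-f\|\le\varepsilon$, and $\|\Delta^mf\|\le1$. No method based on $g$ has a smaller maximal error.*

*For $\varepsilon>\varepsilon_1$ it holds that $\Omega_k(\varepsilon)=\Omega_k(\varepsilon_1)$.*

*Proof.* Part (i) is proved in the Appendix.

(ii) Let $f$ be radial with $\|f\|\le\varepsilon$ and $\|\Delta^mf\|\le1$. Let $0<\alpha<1$ and $\phi=Z-\alpha f$. Then $\phi$ has the pattern $(1,N)$. By Lemma 2.2 (i), $\Delta^k\phi$ has the pattern $((-1)^k,N)$.

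Suppose that $(-1)^k\Delta^k\phi(0)\le0$. By Lemma 2.2 (ii), $\Delta^{k+1}\phi$ has the pattern $((-1)^k,N+1)$, and so $\Delta^m\phi$ has the pattern $((-1)^{m-1},N+1)$. But $\Delta^m\phi$ has the sign of $\Delta^mZ$, and Definition 3.1 (ii) excludes this pattern. Hence $(-1)^k\Delta^kZ(0)>\alpha(-1)^k\Delta^kf(0)$. Let $\alpha\to1$ and apply the result to $\pm f$.

For the last assertion of the theorem take $\phi=P_1-\alpha f$, with no bound on $\|f\|$. The function $\Delta^k\phi$ has mean zero and is not identically zero, so it has the pattern $((-1)^k,1)$. The same argument then applies with $N=1$.

(iii) By concavity there are $a,b\ge0$ with $\Omega_k(s)\le as+b$ for all $s>0$, with equality at $s=\varepsilon$. By homogeneity, $|\Delta^kf(0)|\le a\|f\|+b\|\Delta^mf\|$ for radial $f\in\mathbf W$.

By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, each dominated by one of them. So there is a signed measure $\nu$ on $[0,\pi]$, of total variation at most $a$, such that

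$$\Big|\Delta^kf(0)-\int f\,d\nu\Big|\le b\,\|\Delta^mf\|.\tag{5}$$

Taking $f=1$ shows that $\nu$ has total mass zero. Taking $f=Z$ gives $(-1)^k\int Z\,d\nu\ge a\varepsilon$, so $\nu$ is concentrated on the points $\tau_i$. Let $c_{k,i}$ be its masses. Applying (5) to $\bar f(x,\cdot)$ bounds the error by $a\varepsilon+b=\Omega_k(\varepsilon)$.

Finally, $g=0$ is compatible with both $f=Z$ and $f=-Z$, so no method does better. □

## 4 The Euclidean Problem

By dilation and translation, $K_d$ is the supremum of $|\Delta^kf(0)|$ over functions on $\mathbf R^d$ with $\|f\|\le1$ and $\|\Delta^mf\|\le1$.

**Lemma 4.1** *For every $N\ge0$ there are $R_N>0$ and a perfect polyspline $E_N$ on the ball of radius $R_N$ which has norm 1, has at most $N$ knots, and alternates at $N+m+1$ points, starting with $+1$.*

The pieces of $E_N$ are elementary functions, so finding $E_N$ is a finite-dimensional problem. The next theorem holds for any choice of the $E_N$.

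**Theorem 4.2** (i) *For all $N\ge0$ it holds that $K_d\le(-1)^k\Delta^kE_N(0)$. For all large $N$,*

$$0\le(-1)^k\Delta^kE_N(0)-K_d\le Ce^{-cN}.$$

(ii) *There is a perfect polyspline $E$ on $\mathbf R^d$, of norm 1 and alternating at infinitely many points, such that $K_d(k,m)=(-1)^k\Delta^kE(0)$ for all $k=1,\dots,m-1$.*

(iii) *Let $\tau_0<\tau_1<\cdots$ be the points where $|E|=1$. There are numbers $c_i$ with $\sum|c_i|=(1-k/m)K_d$ such that*

$$\Big\|\Delta^kf-\sum_ic_i\bar f(\cdot,\tau_i)\Big\|\le\frac kmK_d\,\|\Delta^mf\|,\qquad f\in\mathbf W.$$

*No operator of norm at most $(1-k/m)K_d$ satisfies this inequality with a smaller constant.*

(iv) *For $d\ge2$, $\ \lim_{\varepsilon\to0}\varepsilon^{k/m-1}\Omega_k(\varepsilon)=K_d$.*

By dilation, (iii) solves Stechkin's problem for every prescribed operator norm.

For $E_0$ one may take a dilation of $(-1)^mT_{2m}$, where $T_j$ is the Chebyshev polynomial of degree $j$. The coefficient of $t^{2k}$ in $T_{2m}$ has modulus $\frac m{m+k}\binom{m+k}{2k}4^k$. Thus the bound in (i) with $N=0$ is

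$$\bar K_d=\frac m{m+k}\binom{m+k}{2k}\frac{k!\,\gamma_k(d)}{(m!\,\gamma_m(d)/2)^{k/m}}.$$

This is an analogue of the half-line bound of Matorin (1955). For $m=2$ it is Kounchev's bound $2\sqrt{d/(d+2)}$.

**Theorem 4.3** (i) *The ratio $K_d/\bar K_d$ is nondecreasing in $d$.*

(ii) *$K_d=\bar K_d$ if and only if $m=2$ and $d\ge5$.*

(iii) *As $d\to\infty$, $K_d$ tends to the best constant $K^+$ in $\|F^{(k)}\|\le K^+\|F\|^{1-k/m}\|F^{(m)}\|^{k/m}$ on $[0,\infty[$.*

The proofs of Lemma 4.1 and of both theorems are given in the Appendix.

The constants $K_d$ thus lead from Kolmogorov's constants to those of Schoenberg and Cavaretta. For $m=2$, Kolmogorov's value $K_1^2=6/5$ gives

$$K_d^2=\frac{4d}{d+2}\quad(d\ge5),\qquad\frac9{10}\cdot\frac{4d}{d+2}\le K_d^2<\frac{4d}{d+2}\quad(d\le4).\tag{6}$$

## 5 The Estimator

Suppose that the density of interest is $f$, but the observations have a density $g$ which differs from it, for example because of an uneven background. Fix $B>0$. Let $\mathbf P(\delta)$ be the set of pairs $(f,g)$ of densities on $S_d$ with

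$$\|\Delta^mf\|\le B,\qquad\sup(g-f)-\inf(g-f)\le2\delta .$$

No smoothness of $g$ is assumed. The minimax risk is

$$\mathcal R_n(\delta)=\inf_{\hat\theta}\ \sup_{(f,g)\in\mathbf P(\delta)}\Big[\mathrm E_g\big(\hat\theta-\Delta^kf(x_0)\big)^2\Big]^{1/2},$$

where the infimum is over all estimators. Assume that

$$0<\delta\le\min\{1,\,B\varepsilon_1,\,(2\omega_d)^{-1}\},\qquad\lambda:=n\delta^{2+d/(2m)}\ge1.\tag{7}$$

Let $\hat f_n$ be the estimator (1), with $L$ the indicator of $[0,1]$ and $\kappa=\delta^{-1/(2m)}\lambda^{1/(d+4)}\ge1$. Let $\alpha_j$ be the mean of $p_j$ over the cap of radius $1/\kappa$. Since $w$ increases on $[0,1]$, we have $\alpha_0=1$ and $0\le\alpha_j\le\kappa^{-2j}$. Define $\beta_j$ by

$$\beta_0=1,\qquad\sum_{j=0}^l\beta_j\alpha_{l-j}=0\quad(1\le l<m),$$

so that $|\beta_j|\le C\kappa^{-2j}$. With the operators of Theorem 3.2 for $\varepsilon=\delta/B$, put

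$$\hat\theta_n=\sum_{j=0}^{m-k-1}\beta_j\,\mathcal T_{k+j}\hat f_n(x_0).$$

The terms with $j\ge1$ cancel unwanted derivatives through a triangular system, as in Klemelä's second estimator.

**Theorem 5.1** *Under (7), with $C$ depending only on $d,m,B$,*

$$B\,\Omega_k(\delta/B)\le\mathcal R_n(\delta)\le B\,\Omega_k(\delta/B)\big(1+C\lambda^{-2/(d+4)}\big),$$

*and $\hat\theta_n$ satisfies the upper bound. In particular, if $\delta=\delta_n\to0$ and $\delta_nn^{2m/(4m+d)}\to\infty$, then*

$$\mathcal R_n(\delta_n)\sim K_d(k,m)\,B^{k/m}\delta_n^{1-k/m}.$$

*Proof.* Let $Z$ be a Zolotarev polyspline of norm $\varepsilon$ centered at $x_0$, and let $z$ be its mean. By (7), the functions $f_\pm=\omega_d^{-1}\pm B(Z-z)$ are densities. Both pairs $(f_\pm,\omega_d^{-1})$ belong to $\mathbf P(\delta)$ and give the same distribution of the data. Their target values are $\pm(-1)^kB\Omega_k(\varepsilon)$. This proves the lower bound.

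For the upper bound let $A$ be averaging over caps of radius $1/\kappa$, so that $\mathrm E\hat f_n=Ag$. The operator $A$ is a contraction and commutes with $\Delta$. Since $\mathcal T_l$ annihilates constants, Theorem 3.2 (iii) gives

$$|\mathcal T_lAg(x_0)-A\Delta^lf(x_0)|\le B\Omega_l(\varepsilon),\qquad k\le l<m.$$

By (4), $A\Delta^lf(x_0)$ differs from $\sum_{i<m-l}\alpha_i\Delta^{l+i}f(x_0)$ by at most $B\alpha_{m-l}$. The definition of the $\beta_j$ now gives

$$|\mathrm E\hat\theta_n-\Delta^kf(x_0)|\le B\Omega_k(\varepsilon)+C\sum_{j=1}^{m-k-1}\kappa^{-2j}\Omega_{k+j}(\varepsilon)+C\kappa^{-2(m-k)}.$$

By Theorem 4.2 (iv) and monotonicity, $\Omega_l(\varepsilon)/\delta^{1-l/m}$ is bounded above and away from zero. Hence the last two terms are at most

$$C\Omega_k(\varepsilon)\,\kappa^{-2}\delta^{-1/m}=C\Omega_k(\varepsilon)\lambda^{-2/(d+4)}.$$

Next, $\|g\|\le\omega_d^{-1}+CB+2\delta$, so $\operatorname{Var}\hat f_n(x)\le C\kappa^d/n$ for all $x$. By Minkowski's inequality and the bound on $\sum_i|c_{l,i}|$, the standard deviation of $\hat\theta_n$ is at most

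$$C\,\Omega_k(\varepsilon)\,\delta^{-1}(\kappa^d/n)^{1/2}=C\Omega_k(\varepsilon)\lambda^{-2/(d+4)}.$$

This proves the upper bound. The last assertion follows from Theorem 4.2 (iv). □

## 6 Comparison of the Estimators

The estimator $\hat\theta_n$ has the form $n^{-1}\sum M(x_0'X_i)$, where the kernel $M$ has mean zero on $S_d$. It is therefore also the iterated Laplacian of the kernel estimator with kernel $\omega_d^{-1}+\Delta^{-k}M$. So if kernels may depend on $n$ and change sign, differentiating a kernel estimator loses nothing.

The answer changes if the differentiated estimator is required to have a nonnegative kernel. Let $k=1$ and $m=2$, which is the case compared by Klemelä.

**Lemma 6.1** *On the sphere, $p_1(t)\ge t^2/(2d)$ and $p_2\le\frac d{2(d+2)}p_1^2$. Consequently*

$$\|\Delta f\|^2\le\frac{4d}{d+2}\|f\|\,\|\Delta^2f\|\quad\text{on }S_d,$$

*and the constant is sharp for $d\ge5$.*

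*Proof.* Since $\cos t\int_0^tw\le\int_0^tw\cos=d^{-1}\sin^dt$, we have

$$p_1''=1-(d-1)p_1'\cot t\ge1/d.$$

This gives the first inequality, and also $(p_1')^2\ge2p_1/d$. Thus $\Delta(p_1^2)=2p_1+2(p_1')^2\ge2(d+2)p_1/d$. Applying $V$ gives the second inequality.

By (4), for $0<t<\pi$,

$$\Big|\frac{\bar f(x,t)-f(x)}{p_1(t)}-\Delta f(x)\Big|\le\frac d{2(d+2)}\,p_1(t)\,\|\Delta^2f\|.\tag{8}$$

The quotient is at most $2\|f\|/p_1(t)$ in modulus, and $p_1$ takes all positive values because $d\ge2$. Minimizing over $t$ gives the third inequality. Sharpness follows from Theorem 4.2 (iv) and (6). □

Let $\mathcal R_n^+(\delta)$ be defined like $\mathcal R_n(\delta)$, but with the infimum restricted to estimators $\Delta\hat f_n(x_0)$, where $\hat f_n$ is of the form (1) with a nonnegative kernel whose Laplacian is bounded. The kernel may depend on $n$.

**Theorem 6.2** *Let $k=1$, $m=2$, $\delta=\delta_n\to0$, and $\delta_nn^{4/(d+8)}\to\infty$. Then*

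$$\mathcal R_n^+(\delta_n)^2\sim\frac{4d}{d+2}B\delta_n .$$

*Hence Laplacians of estimators with nonnegative kernels can be asymptotically minimax if and only if $d\ge5$. For $d=2,3,4$ the limit of $(\mathcal R_n/\mathcal R_n^+)^2$ lies in $[9/10,1[$.*

The proof is given in the Appendix.

## 7 Appendix

Two classical facts are used below.

- Best uniform approximation from an $l$-dimensional Chebyshev system on an interval is unique, odd, and continuous in the approximated function. Its error alternates at $l+1$ points.
- By the Borsuk–Ulam theorem, an odd continuous map $S_N\to\mathbf R^N$ has a zero.

**Proof of Theorem 3.2 (i).** For $y=(y_0,\dots,y_N)\in S_N$, divide $[0,\pi]$ into successive intervals of lengths $\pi y_i^2$. Let $u_y=\operatorname{sign}y_i$ on the $i$th interval, and let $\eta(y)$ be the mean of $u_y$ over $S_d$. Let $Q_y$ be the solution with mean zero of $\Delta^mQ_y=u_y-\eta(y)$.

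The map $y\mapsto u_y$ is odd and continuous into every $L_p$, $p<\infty$. Hence $y\mapsto Q_y$ is odd and continuous into $C[0,\pi]$. When $\eta(y)=0$, $Q_y$ is a perfect polyspline with at most $N$ knots. Let $\Pi_l(y)$ be the best approximation of $Q_y$ by polynomials in $\cos t$ of degree at most $l$.

*Step 1.* Apply the Borsuk–Ulam theorem to $\eta$ and the $N-1$ nonconstant coefficients of $\Pi_{N-1}$. This gives a perfect polyspline $P$ with at most $N$ knots which alternates at $N+1$ points.

Every such $P$ has norm $\varepsilon_N$. Otherwise there are a perfect polyspline $P^*$ with at most $N$ knots and a number $\alpha>1$ such that $\alpha\|P^*\|<\|P\|$. Then $P+\alpha P^*$ and $P-\alpha P^*$ have a common pattern of length $N+1$. By Lemma 2.2 (i), so do their images under $\Delta^m$, whose signs are those of $\pm\Delta^mP^*$. Thus $\Delta^mP^*$ has both patterns $(\pm1,N+1)$, which is impossible with $N$ knots.

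By (E) and the boundedness of $\Delta^{-1}$ we have $|P'|\le C$. Hence $2N\varepsilon_N\le C\pi$, and $\varepsilon_N\to0$.

*Step 2.* Choose $N\ge2$ with $\varepsilon_N\le\varepsilon\le\varepsilon_{N-1}$. Let $e(y)=\|Q_y-\Pi_{N-2}(y)\|$, and let $\ell(y)$ be the coefficient of $\cos^{N-1}t$ in $\Pi_{N-1}(y)$. The function

$$\zeta(y)=(\varepsilon-e(y))_+\,y_0+(e(y)-\varepsilon)_+\,\ell(y)$$

is odd and continuous. Take a common zero $y$ of $\eta$, $\zeta$, and the $N-2$ nonconstant coefficients of $\Pi_{N-2}$. Then $Z=Q_y-\Pi_{N-2}(y)$ is a perfect polyspline of norm $e(y)$, with at most $N$ knots, alternating at $N$ points.

If $e(y)<\varepsilon$, then $y_0=0$. So $Z$ has at most $N-1$ knots, and $e(y)\ge\varepsilon_{N-1}\ge\varepsilon$. If $e(y)>\varepsilon$, then $\ell(y)=0$, so $\Pi_{N-1}(y)=\Pi_{N-2}(y)$. Then $Z$ alternates at $N+1$ points, and $e(y)=\varepsilon_N\le\varepsilon$ by Step 1. Both cases are contradictory, so $e(y)=\varepsilon$.

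*Step 3.* Choose the sign of $Z$ so that its first alternation value is positive. If $Z$ has $N$ knots and $\Delta^mZ$ starts with $(-1)^{m-1}$, replace $Z$ by $(-1)^{N-1}Z(\pi-t)$. The first alternation value is again positive, and $\Delta^mZ$ now starts with $(-1)^{N-1}(-1)^{m-1+N}=(-1)^m$. □

**Proof of Lemma 4.1.** Define $u_y$ as above, but on $[0,1]$. Approximate $V^mu_y$ by polynomials in $t^2$ of degree at most $N+m-1$. For some $y\in S_N$ the $N$ highest coefficients of the best approximation vanish. The error $P$ is then a perfect polyspline with at most $N$ knots, alternating at $N+m+1$ points. With $\rho=\|P\|$, take $E_N(t)=\pm\rho^{-1}P(\rho^{1/(2m)}t)$. □

The geometric rate in Theorem 4.2 comes from the following lemma.

**Lemma 7.1** *Let $|f|\le1$ and $|\Delta^mf|\le1$ on the ball of radius $R\ge2$ about $0\in\mathbf R^d$. There is a compactly supported $f^*$, radial if $f$ is, such that*

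$$\|f^*\|\le1,\qquad\|\Delta^mf^*\|\le1,\qquad|\Delta^kf^*(0)-\Delta^kf(0)|\le Ce^{-cR}.$$

*Proof.* For $0<c\le1$ put

$$v(x)=\frac{\cosh(c|x|)}{\cosh(c(R-1))},\qquad\chi=(1-v)_+^{2m+1},\qquad f^*=\chi f.$$

Where $v\le1$, the derivatives of $\chi$ of orders $1,\dots,2m$ are bounded by $C_1cv\le C_1c(1-\chi)$, with $C_1$ independent of $c$. Elsewhere they vanish. By Leibniz's rule and (E),

$$|\Delta^mf^*|\le\chi+C_2c(1-\chi).$$

This is at most 1 when $c\le1/C_2$. In the same way, $|\Delta^kf^*(0)-\Delta^kf(0)|\le Cv(0)\le Ce^{-cR}$. □

**Proof of Theorem 4.2.** (i) Let $f$ be radial with $\|f\|\le1$ and $\|\Delta^mf\|\le1$, and let $0<\alpha<1$. Then $\phi=E_N-\alpha f$ has the pattern $(1,N+m+1)$, so $\Delta^k\phi$ has the pattern $((-1)^k,N+m+1-k)$. If $(-1)^k\Delta^k\phi(0)\le0$, then Lemma 2.2 gives $\Delta^m\phi$ a pattern of length $N+2$. This is impossible, because $\Delta^m\phi$ has the sign of $\Delta^mE_N$. Letting $\alpha\to1$ gives $K_d\le(-1)^k\Delta^kE_N(0)$.

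Next, a radial function with $|f|\le1$ and $|\Delta^mf|\le1$ on $[0,R]$, $R\ge2$, has $|f'|\le C$ there. On $[0,R-1]$ this is (E). On $[R-1,R]$ it follows from the one-dimensional interpolation inequalities, since there $\Delta^m$ is an ordinary differential operator with bounded coefficients and leading coefficient 1.

Apply this to $E_N$, dilated to $[0,2]$ if $R_N<2$. Since $E_N$ has total variation at least $2(N+m)$, we get $2(N+m)\le C\max(R_N,2)$. Hence $R_N\ge cN$ for large $N$, and Lemma 7.1 completes the proof of (i).

(ii) Let $N$ be large, and let $t_0<t_1<\cdots$ be the alternation points of $E_N$. The bound on $E_N'$ gives $t_i\ge ci$.

On $[t_i,R_N]$ the function $E_N$ has a pattern of length $N+m+1-i$. By the mean value theorem and (3), each application of $\Delta$ shortens it by at most two. Thus at least $N-m-i$ knots lie to the right of $t_i$, and at most $m+i$ lie in $[0,t_i]$.

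If $\Delta^mE_N$ is constant on a ball of radius $\rho$, integration against a dilated test function gives $\rho^{2m}\le C$. So intervals without knots have bounded length, and $t_i\le C(m+i+1)$.

By these bounds and (E), there is a subsequence along which $E_N$ converges locally in $C^{2m-1}$ and the knots and the alternation points converge. The limit $E$ is a perfect polyspline of norm 1 which alternates at infinitely many points. By (i), $(-1)^k\Delta^kE(0)=K_d(k,m)$ for every $k$.

(iii) By (2) and Young's inequality, $|\Delta^kf(0)|\le a\|f\|+b\|\Delta^mf\|$ with $a=(1-k/m)K_d$ and $b=(k/m)K_d$. As in Theorem 3.2, there is a measure $\nu$ on $[0,\infty[$ of total variation at most $a$ such that (5) holds for compactly supported radial $f\in\mathbf W$.

For a general radial $f\in\mathbf W$, apply this to $\chi(\cdot/R)f$, where $\chi$ is a smooth radial cutoff with $0\le\chi\le1$ and $\chi=1$ near 0. By (E), (5) persists as $R\to\infty$. Taking $f=E$ shows that $\nu$ has total variation $a$ and is concentrated on the points $\tau_i$.

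If an operator of norm at most $a$ has error constant $b'$, then applying it to $E$ gives $K_d\le a+b'$. Thus $b'\ge b$.

(iv) Let $h=\varepsilon^{1/(2m)}$. The metric of the sphere of radius $1/h$, in normal coordinates, converges smoothly on compact sets to the Euclidean metric as $h\to0$.

On this sphere $\varepsilon^{-1}Z(ht)$ and its image under $\Delta^m$ are bounded by 1. By (E), every sequence of these functions with $h\to0$ has a subsequence converging locally in $C^{2m-1}$. The limit satisfies the same bounds in $\mathbf R^d$. Therefore $\limsup\varepsilon^{k/m-1}\Omega_k(\varepsilon)\le K_d$.

Conversely, Lemma 7.1 applied to $E$, followed by mollification, gives a smooth compactly supported radial $\phi$ with $\|\phi\|\le1$, $\|\Delta^m\phi\|\le1$, and $|\Delta^k\phi(0)|$ arbitrarily close to $K_d$. On $S_d$ the function $f=\varepsilon\phi(t/h)$ satisfies

$$\|\Delta^mf\|\le1+o(1),\qquad\Delta^kf(0)=\varepsilon^{1-k/m}\big(\Delta^k\phi(0)+o(1)\big).$$

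This gives the lower limit. □

**Proof of Theorem 4.3.** Write $V_d$ for the Euclidean operator $V$, and put $H_au(t)=\int_0^1u(ts)s^{a-1}ds$. The operator $H_a$ is positive and has norm $1/a$. For bounded $u$, the function $H_au$ is continuous on $]0,\infty[$. Moreover,

$$H_at^q=\frac{t^q}{q+a},\qquad V_d^mt^q=\frac{t^{q+2m}}{\prod_{j=0}^{m-1}(q+2j+2)(q+2j+d)}.$$

The following two identities therefore hold for polynomials $u$. They extend to all bounded $u$ by bounded almost everywhere approximation on compact intervals. First, for $d'>d$,

$$V_d^mu=V_{d'}^m\prod_{j=0}^{m-1}\big(I+(d'-d)H_{d+2j}\big)u.\tag{9}$$

Second, $V_d^mu(\sqrt y)$ is the $m$-fold integral from 0, in the variable $y$, of

$$2^{-m}\Big(\prod_{j=0}^{m-1}H_{d+2j}\,u\Big)(\sqrt y).\tag{10}$$

(i) Regard the profile of the extremal function $E$ in dimension $d$ as a radial function in dimension $d'$. Its norm is still 1. By (4) and (9), its image under $\Delta^m$ is now bounded by $\gamma_m(d')/\gamma_m(d)$, and the value of $\Delta^k$ at 0 is multiplied by $\gamma_k(d')/\gamma_k(d)$. So $K_d\,\gamma_m(d)^{k/m}/\gamma_k(d)$ is nondecreasing in $d$, which is (i).

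(iii) By (4) and (10), $F(y)=E(\sqrt y)$ satisfies

$$\|F^{(m)}\|\le\frac1{2^m\gamma_m(d)},\qquad|F^{(k)}(0)|=\frac{K_d}{2^k\gamma_k(d)}.$$

Hence $K_d\le K^+\gamma_k(d)/\gamma_m(d)^{k/m}\le K^+$.

Conversely, translation, a slowly varying cutoff, and one-sided mollification give a smooth compactly supported $F$ on $[0,\infty[$ which is nearly extremal at 0. For $f(x)=F(y)$ with $y=|x|^2/(2d)$, we have $\Delta^jf=(\partial_y+2d^{-1}y\,\partial_y^2)^jF$. This tends to $F^{(j)}$ uniformly as $d\to\infty$, so $\liminf K_d\ge K^+$.

(ii) *Step 1: a consequence of equality.* Suppose that $K_d=\bar K_d$, and let $T=(-1)^mT_{2m}$. A dilation $f$ of $E$ then satisfies

$$\|f\|\le1,\qquad\|\Delta^mf\|\le|\Delta^mT|,\qquad\Delta^kf(0)=\Delta^kT(0).$$

We claim that $f=T$ on $[0,\cos(\pi/2m)]$.

Put $G(y)=(T-f)(\sqrt y)$ and $y_i=\sin^2(i\pi/2m)$. Then $(-1)^iG(y_i)\ge0$ and $G^{(k)}(0)=0$. By (10), $(-1)^mG^{(m)}\ge0$. Let $D(a,j)$ be $(-1)^{a+j}$ times the divided difference of $G$ at $y_1,\dots,y_j$ and at 0 taken $a+1$ times. Then:

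- $D(0,j)\ge0$ for $j<m$, by the signs of the values $G(y_i)$;
- $D(a,m-a)\ge0$ for $1\le a<m$, by the sign of $G^{(m)}$;
- $D(a,j-1)=D(a-1,j)+y_jD(a,j)$, by the recursion for divided differences.

Iterating the recursion writes $D(k,0)=0$ as a nonnegative combination of terms of the first two kinds. The terms $D(0,m-1)$ and $D(1,m-1)$ occur with positive coefficients, so both vanish. The first gives $G(y_i)=0$ for $i<m$. The second gives $G^{(m)}=0$ on $]0,y_{m-1}[$. Hence $G=0$ on $[0,y_{m-1}]$, as claimed.

*Step 2: equality fails for $m\ge3$.* Put $\Phi(z)=(-1)^mf(t)$ with $z=2t^2-1$, and let $z^*=\cos(\pi/m)$. By Step 1, $\Phi=T_m$ on $[-1,z^*]$. By (10), $\Phi^{(m)}$ is continuous for $z>-1$ and is bounded in modulus by $T_m^{(m)}=2^{m-1}m!$. Taylor's formula at $z^*$ gives

$$\Phi(z)>T_m(z)-2^m(z-z^*)^m,\qquad z>z^*,$$

where the inequality is strict by continuity.

For $m=3$ the right side equals 1 at $z=3/2$. For $m\ge4$ take $z=z^*+1/2>6/5$. There $T_m(z)\ge1+m^2/5>2$, so the right side exceeds 1. Both cases contradict $\|f\|\le1$.

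*Step 3: equality fails for $m=2$, $d\le4$.* By (i) it suffices to treat $d=4$. After a dilation, Step 1 gives $f=1-4t^2+2t^4$ on $[0,1]$, with $|\Delta^2f|\le384$ everywhere. The function

$$\psi(t)=t^4-6t^2+3+12\log t+2t^{-2}$$

has a zero of order four at 1, and $\Delta^2\psi=192$. By (4) and the positivity of $V$, we have $f\ge1-4t^2+2t^4-4\psi$ for $t\ge1$. Thus $f(\sqrt3)\ge85/3-24\log3>1.9$, a contradiction.

*Step 4: equality holds for $m=2$, $d\ge5$.* By (i) it suffices to treat $d=5$. Let $\psi_\xi(t)=0$ for $t\le\xi$, and for $t\ge\xi$ let

$$\psi_\xi(t)=t^4-\frac{14}3\xi^2t^2+\frac{35}3\xi^4-\frac{28\xi^5}{3t}+\frac{4\xi^7}{3t^3}=\frac{(t-\xi)^4(3t^3+12\xi t^2+16\xi^2t+4\xi^3)}{3t^3}.$$

Then $\psi_\xi\ge0$, $\psi_\xi\in C^3$, and $\Delta^2\psi_\xi=280$ for $t>\xi$. Define

$$f_0=1-4t^2+2t^4-4\psi_1+4\psi_{3/2},\qquad f=f_0-\frac{248}{119}\psi_{7/4}+\frac{10}{119}\psi_{5/2}.$$

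The function $\Delta^2f/280$ takes successively the values $2,-2,2,-10/119,0$, and $\Delta f(0)=-40$. Since $40^2/560=20/7=\bar K_5^2$, it remains to show that $\|f\|\le1$. We locate three turning points of $f$.

First, $f$ decreases on $[0,1]$ from 1 to a local minimum $f(1)=-1$.

Second, for $t=(7+x)/4$ with $|x|\le1$, expansion gives

$$384(7+x)^3(1-f_0)=3435-3381x+40551x^2-3465x^3-13055x^4-2431x^5-147x^6-3x^7.$$

The right side is at least $3435-3381x+21450x^2>0$. Hence $f\le f_0<1$ on $[3/2,2]$. The same formula gives $f(3/2)<0.52$, $f(7/4)>0.97$, and $f(2)\le57/64$. So $f$ has a local maximum in $]3/2,2[$, with value less than 1.

Third, for $t\ge5/2$ the terms in $t^4$ and $t^2$ cancel, and

$$f(t)=\frac{27}{32}-\frac bt+\frac a{t^3},\qquad b=3.509\ldots,\quad a=14.506\ldots$$

There is a local minimum at $t=\sqrt{3a/b}>5/2$, with value $27/32-2b/(3t)>-1$. After it, $f$ increases to $27/32$.

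Since $\Delta^2f$ has no pattern of length five, the argument of Lemma 2.2 shows that $f$ has at most five intervals of monotonicity. The first is decreasing and the last is increasing, so there are at most four. Thus $f$ has no further turning points, and $\|f\|\le1$. □

**Proof of Theorem 6.2.** For the upper bound, take $\hat f_n$ and $\kappa$ as in Section 5. Choose $t$ so that $p_1(t)=2\sqrt{(d+2)\delta/(dB)}$, and put

$$U_n=\frac{\overline{\hat f_n}(x_0,t)-\hat f_n(x_0)}{p_1(t)}.$$

By (4) with $q=1$, we have $\bar\phi(\cdot,t)-\phi=p_1(t)\,\Delta\Gamma\phi$, where $\Gamma$ is convolution with a nonnegative radial kernel of integral one. Thus $U_n=\Delta\Gamma\hat f_n(x_0)$ is an estimator of the allowed kind.

By (8) applied to $Af$, the bias of $U_n$ is at most

$$\frac{2\delta}{p_1(t)}+\frac{dB\,p_1(t)}{2(d+2)}+B\kappa^{-2}=2\sqrt{\frac{dB\delta}{d+2}}+o(\sqrt\delta).$$

Its standard deviation is $O\big(p_1(t)^{-1}(\kappa^d/n)^{1/2}\big)=o(\sqrt\delta)$.

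For the lower bound, let $f$ be the density for which $\Delta^2f$ equals $B$ on a small fixed cap about $x_0$, equals $-B$ on the antipodal cap, and vanishes elsewhere. Take the caps so small that $f\ge(2\omega_d)^{-1}$. By (3), $\Delta f(t)-\Delta f(0)$ is nondecreasing in $t$. On the first cap it equals $Bp_1(t)\ge Bt^2/(2d)$.

Define $h$ by $Bh^4=16d(d+2)\delta$. Put $v(t)=-2\delta(1-t^2/h^2)_+^2$, and let $g$ be $f+v$ minus the mean of $v$. For small $\delta$, the pair $(f,g)$ belongs to $\mathbf P(\delta)$. Uniformly for $t<h$,

$$\Delta v=\delta h^{-2}\big(8d-8(d+2)t^2/h^2+o(1)\big),$$

and $\Delta v=0$ for $t>h$. Since $B/(2d)=8(d+2)\delta/h^4$, it follows that, almost everywhere on $S_d$,

$$\Delta g-\Delta f(x_0)\ge(8d+o(1))\,\delta h^{-2}=(2+o(1))\sqrt{\frac{dB\delta}{d+2}}.$$

For a nonnegative kernel, $\mathrm E_g\Delta\hat f_n(x_0)$ is a weighted mean of $\Delta g$. So the bias of every allowed estimator is at least this large.

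The remaining assertions follow from Theorem 5.1 and (6). □
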